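\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,babel}
\usepackage[authoryear]{natbib}

\newcommand{\setX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Optimal Convergence Rates for Time-Varying Simulated Annealing at Non-Smooth Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulated annealing with Ingber's time-varying kernel is consistent under arbitrarily fast cooling. We ask whether a positive temperature is then of any use, and answer by optimizing the almost sure rate of convergence over both the scale of the kernel and the temperature. For smooth strongly concave functions on $[0,1]^d$, zero temperature is rate-optimal. At sharp non-smooth maxima it is not, even for concave functions. There the best worst-case error after $n$ iterations is $\exp\{-\Theta(n^{1/(d+1)})\}$ at zero temperature, and no monotone cooling schedule improves on this with probability one. Over all schedules it is $\exp\{-\Theta(\sqrt{n/\log n})\}$, in every dimension $d\geq2$. We also show that with schedules of the form proposed by Ingber the rate itself can be random: for $d\geq 3$ it is stretched exponential with positive probability, and otherwise only polynomial.

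\textit{Keywords:} Global optimization; Rate of convergence; Reheating; Simulated annealing
\end{abstract}

\section{Introduction}

A simulated annealing (SA) algorithm searches for the maximum $\varphi^*$ of a function $\varphi$ by drawing a candidate from a Markov kernel $K_n$ and submitting it to a Metropolis test at temperature $T_n$. On a bounded subset of $\R^d$, a fixed kernel with a density bounded from below gives convergence in probability as soon as $T_n\to0$ \citep{Belisle}. \citet{Yang} allows the kernel to shrink over time. \citet[Theorem 1]{GB} prove almost sure convergence in that setting, under the two conditions
\begin{equation}\label{eq:GB}
\sum_{n\geq1}\inf_{x,y}K_n(y|x)=\infty,\qquad \sum_{n\geq1}T_n\log n<\infty .
\end{equation}
One of their two examples is the adaptive simulated annealing (ASA) kernel of \citet{Ingber89}, whose scale can decrease like $\exp(-n^{1/d})$ and which is therefore meant to be good at local exploration.

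Nothing in \eqref{eq:GB} links the temperature to the kernel, and nothing prevents it from being negligible. Local maxima are left by long jumps, and the cooling condition only serves to limit the losses caused by downward moves. It is thus natural to ask whether the temperature does anything for this algorithm, or whether one may as well set it to zero. The question is one of rates, and we know of no rate of convergence for SA with the ASA kernel.

The closest results concern other algorithms. \citet{DRWW} study greedy search in one dimension with a fixed step distribution. They show that log-uniform steps reach precision $\eps$ in $\bigO(\log^2(1/\eps))$ iterations and that, on the integers, no step distribution does better. \citet{Golovin} obtain the same dependence on $\eps$ for smooth strongly convex functions on $\R^d$, using isotropic steps at all scales. \citet{KV} show that annealing is useful in convex optimization, with a hit-and-run sampler whose geometry is learned during the run. The ASA kernel is different in that it follows a prescribed schedule and draws the order of magnitude of each coordinate independently. It therefore behaves mostly like a coordinate search, and such methods are known to stall at non-separable kinks \citep[see][]{Tseng}.

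In this work we determine the best rates that the ASA kernel can achieve. For smooth strongly concave functions the optimal error is $\exp\{-\Theta(\sqrt n)\}$ and is obtained at zero temperature, as the above results suggest. Our main results concern sharp maxima, at which $\varphi^*-\varphi$ grows linearly. First, the optimal error over all schedules is $\exp\{-\Theta(\sqrt{n/\log n})\}$, and it is attained by a schedule that satisfies \eqref{eq:GB}. Second, this requires both a positive temperature and reheating: without either of them, the best almost sure guarantee is $\exp\{-\Theta(n^{1/(d+1)})\}$. Third, for schedules of Ingber's form we identify when the convergence is only polynomial, and when it is polynomial or stretched exponential at random. The lower bounds hold for concave functions, so none of this has to do with local maxima.

Section \ref{sec:setting} defines the algorithm and Section \ref{sec:main} states the results. Examples, including the smooth case, are given in Section \ref{sec:ex}. Section \ref{sec:proofs} contains the proofs.

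\section{Setting}\label{sec:setting}

\subsection{Notation and conventions}

Throughout, $d\geq2$, $\setX=[0,1]^d$, $|\cdot|$ is the Euclidean norm and $e_1,\dots,e_d$ is the canonical basis of $\R^d$. For integers $a\leq b$ we put $a:b=\{a,\dots,b\}$. The function $\varphi:\setX\to\R$ has a unique maximizer $x^*$, and the starting point $x^0\neq x^*$ is fixed but arbitrary. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d$, $\varphi$ and $x^0$.

\subsection{Simulated annealing with the ASA kernel}

For $\sigma\in(0,1]$ let
$$
L=\log(1+\sigma^{-1}),\qquad q_\sigma(t)=\frac{1}{2L(|t|+\sigma)},\quad t\in[-1,1].
$$
As in \citet[Section 4.2]{GB}, the ASA kernel with scale $\sigma$ has density
$$
K_\sigma(y|x)=\frac{1}{Z_\sigma(x)}\prod_{i=1}^dq_\sigma(y_i-x_i),\qquad x,y\in\setX,
$$
where $Z_\sigma(x)\in[2^{-d},1]$ is the normalizing constant.

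A \emph{schedule} is any deterministic sequence $(\sigma_n,T_n)_{n\geq1}$ in $(0,1]\times[0,1]$; it need not be monotone. Let $X^0=x^0$. At iteration $n$ we draw $Y$ from $K_{\sigma_n}(\cdot|X^{n-1})$ and an independent standard exponential variable $\xi$. We set $X^n=Y$ if $\varphi(Y)\geq\varphi(X^{n-1})-T_n\xi$, and $X^n=X^{n-1}$ otherwise. This is the Metropolis rule when $T_n>0$ and greedy search when $T_n=0$. We write $(\F_n)$ for the natural filtration, and
$$
\eps_n=\varphi^*-\varphi(X^n),\qquad \eps_n^*=\min_{j\in0:n}\eps_j
$$
for the current error and the best error so far.

\section{Rates of convergence}\label{sec:main}

\subsection{Assumptions}

\begin{enumerate}[label=$(A_{\arabic*})$]
\item\label{A1} $\varphi$ is Lipschitz, and there are $a,r_1>0$ such that the ball of radius $r_1$ around $x^*$ lies in $\setX$ and
$$
\varphi(x^*+t'u)-\varphi(x^*+tu)\geq a(t-t'),\qquad 0\leq t'\leq t\leq r_1,\quad |u|=1.
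$$
\item\label{A2} $\varphi(x)=\psi(x)-\kappa\,\mathrm{dist}(x-x^*,E)$, where $\psi$ is $1$-Lipschitz, $E$ is a linear subspace of $\R^d$ such that no $e_i$ belongs to $E\cup E^\perp$, and $\kappa\geq\kappa_0(E)$.
\end{enumerate}
The constant $\kappa_0(E)<\infty$ is defined in the proof of Lemma \ref{lem:V}. Under \ref{A2}, we denote by $k\in2:d$ the smallest number of non-zero coordinates of a non-zero vector of $E$.

\subsection{Discussion of the assumptions}

Condition \ref{A1} says that the maximum is sharp. It allows any number of local maxima away from $x^*$, and it is all we need for the upper bounds on the error. For a concave Lipschitz function with an interior maximizer, it is equivalent to $\varphi^*-\varphi(x)\geq c|x-x^*|$.

Condition \ref{A2} is used for the lower bounds. It says that $x^*$ lies on a steep ridge that is oblique to the axes, as happens when linear equality constraints are enforced by an exact penalty. We have $k=d$ when $E$ is spanned by one vector with no zero coordinate.

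\subsection{Main results}

The first theorem gives the optimal rate over all schedules.

\begin{thm}\label{thm:opt}
\begin{enumerate}[label=(\roman*)]
\item Under \ref{A1} there is a schedule satisfying \eqref{eq:GB} for which, almost surely, $\eps_n^*\leq\exp(-c\sqrt{n/\log n})$ for all large $n$.
\item Under \ref{A1}--\ref{A2} there is a $C<\infty$ such that, for every schedule, almost surely $\eps_n^*\geq\exp(-C\sqrt{n/\log n})$ for all large $n$.
\end{enumerate}
\end{thm}

The schedule in (i) is explicit (Section \ref{sub:opt1}). It depends on $\varphi$ only through one constant, which has to be small enough, and it raises the temperature $\bigO(\log n)$ times in $n$ iterations. The second theorem shows that reheating cannot be dispensed with.

\begin{thm}\label{thm:zero}
\begin{enumerate}[label=(\roman*)]
\item Assume \ref{A1} and let $T_n=0$, $\sigma_n=\exp(-n^{1/(d+1)})$. Then, almost surely, $\eps_n\leq\exp(-cn^{1/(d+1)})$ for all large $n$.
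\item Assume \ref{A1}--\ref{A2} and let $T_n=0$. Then, for every $(\sigma_n)$, almost surely $\eps^*_n\geq\exp(-Cn^{1/(k+1)})$ for all large $n$.
\item Assume \ref{A1}--\ref{A2} and let $(T_n)$ be non-increasing. Then, for every $(\sigma_n)$, with positive probability $\eps^*_n\geq\exp(-Cn^{1/(k+1)})$ for infinitely many $n$.
\end{enumerate}
\end{thm}

For $k=d$ the bounds match. For $k<d$ we do not claim that (ii) and (iii) are sharp, but they separate these schedules from the rate of Theorem \ref{thm:opt} for every $k$.

\begin{rem}
Here is the heuristic behind the exponents. Working at precision $\eps$ requires $L$ of order $\log(1/\eps)$. A move along the ridge needs $k$ coordinates of the same order of magnitude, and so occurs once in $L^k$ iterations. This gives $n\approx L^{k+1}$ at zero temperature. At temperature $T$, a chain within $\bigO(T)$ of $x^*$ can instead zigzag along the ridge by one-coordinate moves, which occur once in $L$ iterations. However, each of these moves throws it to distance $BT$ with probability $e^{-\Theta(B)}$. It is then stranded, unless the temperature stays of the same order for about $BL$ iterations. Avoiding this requires $B\approx\log n$, whence $n\approx L^2\log n$.
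\end{rem}

\begin{rem}
A monotone schedule can reach the rate of Theorem \ref{thm:opt} with probability arbitrarily close to one (Section \ref{sub:opt1}). By Theorem \ref{thm:zero}(iii), this probability is never equal to one under \ref{A2}.
\end{rem}

We finally consider schedules of the form proposed by \citet{Ingber89}, namely
\begin{equation}\label{eq:ingber}
\sigma_n=\exp(-sn^{1/d}),\qquad T_n=\exp(-\tau n^{1/d}),\qquad s,\tau>0 .
\end{equation}
They all satisfy \eqref{eq:GB}.

\begin{thm}\label{thm:ingber}
Assume \ref{A1}--\ref{A2} with $k=d$, and consider the schedule \eqref{eq:ingber}. There are $c,C>0$, independent of $s$ and $\tau$, such that the events
\begin{align*}
\mathsf{Slow}&=\big\{n^{-C/s^d}\leq\eps_n\leq n^{-c/s^d}\text{ for all large }n\big\},\\
\mathsf{Fast}&=\big\{\log(1/\eps_n)=\tau n^{1/d}+\bigO(\log n)\big\}
\end{align*}
have the following properties.
\begin{enumerate}[label=(\roman*)]
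\item If $d=2$ or $\tau\geq s$, then $\P(\mathsf{Slow})=1$.
\item If $d\geq3$ and $\tau<s$, then $\P(\mathsf{Slow})>0$, $\P(\mathsf{Fast})>0$ and $\P(\mathsf{Slow})+\P(\mathsf{Fast})=1$.
\end{enumerate}
\end{thm}

\begin{rem}
Independent uniform sampling has error $n^{-1/d+o(1)}$ under \ref{A1}. For large $s$, the algorithm is therefore slower than pure random search on the event $\mathsf{Slow}$.
\end{rem}

\begin{rem}
Our results concern i.i.d.\ random inputs, a scale common to all coordinates and schedules fixed in advance. They do not cover the derandomized inputs of \citet{GB}. Nor do they cover the adaptive features of Ingber's software, which rescales the coordinates and indexes the temperature by the number of accepted moves \citep{Ingber96}.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Exact penalties}

For any $E$ as in \ref{A2} and $x^*\in(0,1)^d$, the concave function
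$$
\varphi(x)=-|x-x^*|-\kappa\,\mathrm{dist}(x-x^*,E),\qquad\kappa\geq\kappa_0(E),
$$
satisfies \ref{A1}--\ref{A2}. The hyperplane $E=\{z:\sum_iz_i=0\}$, which corresponds to weights with a prescribed sum, has $k=2$. Thus a single penalized constraint already limits greedy search to $\log(1/\eps_n)=\bigO(n^{1/3})$.

For a statistical example with $k=d$, let $d$ be odd, let $y_1,\dots,y_d\in(0,1)$ be distinct observations, and write $\bar x$ for the mean of the coordinates of $x$. Least absolute deviation estimation with shrinkage towards a common value maximizes
$$
\varphi(x)=-d^{-1/2}\sum_{i=1}^d|x_i-y_i|-\kappa\Big(\sum_{i=1}^d(x_i-\bar x)^2\Big)^{1/2}.
$$
For $\kappa>1$ this function has a sharp maximum at the point whose coordinates all equal the median of the $y_i$. For large $\kappa$ it satisfies \ref{A2}, with $E$ the diagonal, and all three theorems apply.

\subsection{Smooth functions}

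Without a kink, the temperature does not improve the order of $\log(1/\eps_n^*)$. The next result, included for comparison, is the counterpart for the ASA kernel of those of \citet{DRWW} and \citet{Golovin}.

\begin{prop}\label{prop:smooth}
Let $\varphi$ be strongly concave with a Lipschitz gradient, and let $x^*\in(0,1)^d$. If $T_n=0$ and $\sigma_n=\exp(-\sqrt n)$ then, almost surely, $\eps_n\leq\exp(-c\sqrt n)$ for all large $n$. For every schedule, almost surely $\eps_n^*\geq\exp(-C\sqrt n)$ for all large $n$.
\end{prop}

\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminaries}

We translate $\setX$ so that $x^*=0$, and put $f=\varphi^*-\varphi$. Under \ref{A1} we have $c|x|\leq f(x)\leq C|x|$ on $\setX$, and we extend $f$ to an $A$-Lipschitz function on $\R^d$. Almost surely $X^n\neq0$ for all $n$. A lower bound on $\eps_n$ that tends to zero monotonically, and holds for all large $n$, therefore also holds for $\eps_n^*$.

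For one iteration from $x\neq0$ with parameters $(\sigma,T)$, we write $P$ for the transition kernel, $Y$ for the candidate, $\Delta=Y-x$, and $X'$ for the new state. For $r\geq0$ let
$$
p(r)=\frac{r}{(r+\sigma)L},\qquad m(r)=\frac{\log(1+r/\sigma)}{L},\qquad\lambda(r)=p(r)\,m(r)^{d-1}.
$$
Thus $p(r)=2rq_\sigma(r)$ and $m(r)=\int_{-r}^rq_\sigma$ for $r\leq1$. We write $L_n$, $\lambda_n(\cdot)$ and $P_n$ for these objects at iteration $n$.

The functions $p$ and $m$ are increasing and concave, and vanish at zero. Hence $p(tr)\leq tp(r)$ and $\lambda(tr)\leq t^d\lambda(r)$ for $t\geq1$, which we use without comment. Also $m(r)\leq1\vee r$ and
\begin{equation}\label{eq:p}
p(r)\leq\frac1L\wedge\frac{C}{\log(e+1/r)} .
\end{equation}
The second bound follows from the first if $\sigma\leq\sqrt r$, and from $p(r)\leq\sqrt r/\log2$ otherwise.

Let $\Gamma_j(\eta)$ be the set of $z\in\R^d$ with at least $j$ coordinates of modulus at least $\eta|z|$, and let
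$$
\omega=\frac{|\Delta|}{|x|}\Big(1+\sqrt{|x|/|Y|}\Big).
$$

\begin{lemma}\label{lem:basic}
Let $\eta\in(0,1]$. The constants $c_\eta$ and $C_\eta$ below depend only on $\eta$ and $d$.
\begin{enumerate}[label=(\alph*)]
\item If $x+te_i\in\setX$, then $\P(|\Delta-te_i|\leq\eta|t|)\geq c_\eta\lambda(|t|)$.
\item For $r>0$ and $j\in1:d$,
$$
\E\big[\omega;\,|\Delta|\leq r,\,\Delta\in\Gamma_j(\eta)\big]\leq C_\eta\frac r{|x|}\,p(r)^jm(r)^{d-j}.
$$
In particular, $\E[\omega;\,|\Delta|\leq r]\leq C\lambda(r)\,r/|x|$.
\item Under \ref{A1}, if $0<t\leq T$, $B\geq1$ and $|x|<Bt\leq1/8$, then $\P(|X'|\geq Bt)\geq c\lambda(t)e^{-CB}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\eta'=\eta/(2d)$. Require $\Delta_i$ to lie between $(1-\eta')t$ and $t$, and every other $\Delta_l$ to have modulus at most $\eta'|t|$ and a sign that keeps $Y$ in $\setX$. These sets have $q_\sigma$-mass at least $\eta'p(|t|)/2$ and $\eta'm(|t|)/2$ respectively, and $Z_\sigma\leq1$.

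(b) Consider first the shell $r/2<|\Delta|\leq r$ and fix the $j$ large coordinates. For each of them $q_\sigma(\Delta_i)\leq p(r)/(\eta r)$, and each remaining coordinate contributes a mass of at most $m(r)$. If $r\leq|x|/2$ then $|x|/|Y|\leq2$. Otherwise $|x|/|Y|\leq2r/|Y_i|$ for a large coordinate $i$, and the integral of $(2r/|Y_i|)^{1/2}$ over an interval of length $2r$ is at most $Cr$. This proves the bound on the shell, and we sum over the radii $2^{-l}r$, $l\geq0$. For the last claim, note that $\Gamma_1(d^{-1/2})=\R^d$.

(c) One of the points $x\pm4Bte_1$ lies in $\setX$. By (a), $2Bt\leq|\Delta|\leq6Bt$ with probability at least $c\lambda(t)$. Such a candidate has $|Y|\geq Bt$ and is accepted with probability at least $e^{-6AB}$.
\end{proof}

We use the theorem of \citet{RS} in the following form. If $W_n\geq0$ is adapted and $\E[W_n|\F_{n-1}]\leq(1+a_n)W_{n-1}+a'_n$, with $a_n,a'_n\geq0$ measurable with respect to $\F_{n-1}$, then $W_n$ has a finite limit almost surely on $\{\sum_n(a_n+a_n')<\infty\}$.

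\begin{lemma}\label{lem:contract}
Under \ref{A1} there is a $c_0>0$ such that $Pf\leq(1-c_0L^{-d})f+C(\sigma+T)$. Consequently, if $S_n=\sum_{j\leq n}L_j^{-d}$, $0<c\leq c_0$ and $\sum_ne^{cS_n}(\sigma_n+T_n)<\infty$, then $\eps_n=\bigO(e^{-cS_n})$ almost surely.
\end{lemma}

\begin{proof}
Downward moves add at most $\sup_{t>0}te^{-t/T}\leq T$ to the expectation of $f$. For a small $c$, the ball $\{|y|\leq c|x|\}$ lies in $\setX$ and $f\leq f(x)/2$ on it. If $|x|\geq\sigma$, the proposal density on this ball is at least $(6L|x|)^{-d}$, so $f$ is halved with probability at least $cL^{-d}$. If $|x|<\sigma$ then $f(x)\leq C\sigma$. This gives the inequality, and the last claim follows by taking $W_n=e^{cS_n}\eps_n$.
\end{proof}

\subsection{Auxiliary results}

\subsubsection{Following the temperature}

For $T>0$ let $w=e^{-f/T}$ and $\pi=Z_\sigma w$, and let $\Pi$ be the probability measure on $\setX$ with density proportional to $\pi$. The kernel $P$ is reversible with respect to $\Pi$. We write $\|g\|^2=\int_\setX g^2\pi$ and $\langle\cdot,\cdot\rangle$ for the associated scalar product.

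The next two lemmas adapt the $L^2$ method of \citet{HS}. We take from \citet{Baxendale} the use of a positive definite proposal, and from \citet{BBCG} the idea of combining a drift with a local Poincar\'e inequality.

\begin{lemma}\label{lem:gap}
Assume \ref{A1}. For all small enough $T>0$, all $\sigma$, and all square integrable $g$ supported in $\{|x|\leq r_1/2\}$,
$$
\|Pg\|^2\leq(1-c\lambda(T))\|g\|^2+C\lambda(T)T^{-d}\Big(\int|g|\pi\Big)^2 .
$$
\end{lemma}

\begin{proof}
Let $J(x,y)=(w(x)\wedge w(y))\prod_iq_\sigma(y_i-x_i)$. The identities
$$
\frac1{|t|+\sigma}=\int_0^\infty e^{-u(|t|+\sigma)}\dd u,\qquad w(x)\wedge w(y)=\int_0^\infty\ind_{\{w(x)>u\}}\ind_{\{w(y)>u\}}\dd u
$$
show that $J$ is positive semi-definite on $\setX^2$. Rejections add a non-negative multiplication operator, so the spectrum of $P$ lies in $[0,1]$. Hence
$$
\|Pg\|^2\leq\langle g,Pg\rangle=\|g\|^2-\mathcal E,\qquad\mathcal E=\frac12\iint_{\setX^2}(g(y)-g(x))^2J(x,y)\,\dd x\,\dd y .
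$$
As $2^{-d}w\leq\pi\leq w$, it is enough to prove that
\begin{equation}\label{eq:nash}
\int g^2w\leq\frac{C\mathcal E}{\lambda(T)}+CT^{-d}\Big(\int|g|w\Big)^2 .
\end{equation}
Extend $g$ by zero and put $D(z)=\int(g(x+z)-g(x))^2w(x)\,\dd x$. We first show that, for every fixed $R\geq1$,
\begin{equation}\label{eq:D}
T^{-d}\int_{|z|\leq RT}D(z)\,\dd z\leq\frac{C_R\,\mathcal E}{\lambda(T)} .
\end{equation}

Let $\nu$ be the law $q_\sigma$ conditioned on $[-T,T]$, and let $U$ be the uniform law on this interval. Then $\nu\geq(p(T)/m(T))U$. Let $\nu_i$ be $\nu^{\otimes d}$ with its $i$-th factor replaced by $U$. The weight $w$ changes by a bounded factor over distances $\bigO(T)$, and for $z\in[-T,T]^d$ the integrand of $D(z)$ vanishes unless $x,x+z\in\setX$. Therefore
$$
\mathcal E\geq c\,m(T)^d\int D\,\dd\nu^{\otimes d}\geq c\lambda(T)\int D\,\dd\nu_i,\qquad i\in1:d .
$$
Let $l=\lceil R\rceil+2$, and draw $l$ independent vectors from each $\nu_i$, say $z^1,\dots,z^{ld}$. By the Cauchy--Schwarz inequality, $D(\sum_jz^j)\leq C_R\sum_jD(z^j)$.

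The coordinates of $\sum_jz^j$ are independent, and each is a sum of $l$ variables with law $U$ and $l(d-1)$ variables with law $\nu$. The density of $\nu$ is symmetric and unimodal, so $\nu$ gives mass at least $1/(ld)$ to $[-T/(ld),T/(ld)]$. Hence the variables with law $\nu$ have their sum in $[-T,T]$ with probability at least $c_R$. The sum of the uniform variables has density at least $c_R/T$ on $[-(l-1)T,(l-1)T]$. It follows that $\sum_jz^j$ has density at least $c_RT^{-d}$ on $[-RT,RT]^d$, which proves \eqref{eq:D}.

Now fix $R\geq1$ with $2^de^{A-aR}\leq1/2$. On $\{2RT\leq|x|\leq r_1/2\}$, the map $\chi(x)=x-RTx/|x|$ is injective with Jacobian at least $2^{1-d}$. If $y=\chi(x)+z$ with $|z|\leq T$, then \ref{A1} gives $w(x)\leq e^{A-aR}w(y)$, and so
$$
g(x)^2w(x)\leq2(g(y)-g(x))^2w(x)+2e^{A-aR}g(y)^2w(y).
$$
Averaging over $z$ and integrating over $x$, we obtain
$$
\int_{|x|\geq2RT}g^2w\leq CT^{-d}\int_{|z|\leq4RT}D(z)\,\dd z+\frac12\int g^2w .
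$$
On the ball $\{|x|<2RT\}$ we have $c\leq w\leq1$. Splitting the mean square of $g$ on this ball into its variance and its squared mean gives
$$
\int_{|x|<2RT}g^2w\leq CT^{-d}\int_{|z|\leq4RT}D(z)\,\dd z+CT^{-d}\Big(\int|g|w\Big)^2 .
$$
The last two displays and \eqref{eq:D} imply \eqref{eq:nash}.
\end{proof}

\begin{lemma}\label{lem:track}
Under \ref{A1} there is a $c_1>0$ with the following property. Suppose that $(\sigma_n)$ and $(T_n)$ are positive and non-increasing, that $T_n\log n\to0$, and that, for all large $n$,
\begin{equation}\label{eq:slowcool}
\Big(\frac{T_{n-1}}{T_n}-1\Big)\log n+\log\frac{L_n}{L_{n-1}}\leq c_1\lambda_n(T_n).
\end{equation}
Then, for all large $n_0$, the chain started at time $n_0$ from $\Pi_{n_0}$ satisfies
$$
\P\big(\eps_n\leq12\,T_n\log n\text{ for all }n\geq n_0\big)\geq1-Cn_0^{-2}.
$$
\end{lemma}

\begin{proof}
Let $\setX_n=\{x\in\setX:f(x)\leq12T_n\log n\}$, which lies in $\{|x|\leq r_1/2\}$ for large $n$. Let $\mu_n$ be the density of $X^n$ on the event that $X^j\in\setX_j$ for all $n_0\leq j<n$, and let $Q_n=T_n^d\int\mu_n^2/\pi_n$. Then $Q_{n_0}=T_{n_0}^d/\int\pi_{n_0}\leq C$. By reversibility,
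$$
\mu_n=\pi_nP_n\big(\ind_{\setX_{n-1}}\mu_{n-1}/\pi_n\big).
$$
The quantity $L^dZ_\sigma(x)$ decreases in $\sigma$. Hence, on $\setX_{n-1}$,
$$
\log\frac{\pi_{n-1}}{\pi_n}\leq12\Big(\frac{T_{n-1}}{T_n}-1\Big)\log n+d\log\frac{L_n}{L_{n-1}}\leq(12+d)c_1\lambda_n(T_n).
$$
For small $c_1$, Lemma \ref{lem:gap} then gives $Q_n\leq(1-c\lambda_n(T_n))Q_{n-1}+C\lambda_n(T_n)$. Thus $Q_n\leq C$ for all $n\geq n_0$. By the Cauchy--Schwarz inequality, the probability of a first exit at time $n$ is
$$
\int_{\setX\setminus\setX_n}\mu_n\leq\Big(Q_nT_n^{-d}\,n^{-6}\int_\setX e^{-f/(2T_n)}\Big)^{1/2}\leq Cn^{-3}.
$$
It remains to sum over $n\geq n_0$.
\end{proof}

\subsubsection{Falling behind the temperature}

All the lower bounds under \ref{A2} rest on one Lyapunov function. Its angular factor accounts for the fact that one-coordinate moves push the chain onto the ridge.

\begin{lemma}\label{lem:V}
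Assume \ref{A1}--\ref{A2} and let $r_0=r_1/2$. There are $\theta,\delta\in(0,1/2]$ and a function $V$, with $|x|^{-\theta}\leq V(x)\leq2|x|^{-\theta}$, such that for all $(\sigma,T)$ and $x\neq0$,
\begin{equation}\label{eq:V1}
PV(x)\leq V(x)\Big\{1+Cp(|x|)^k+C\lambda(T)\frac{T}{|x|}\ind_{\{|x|>\delta T\}}\Big\}+C\ind_{\{|x|>r_0\}} .
\end{equation}
Moreover, for all $J\geq1$,
\begin{equation}\label{eq:V2}
PV(x)\leq V(x)\Big\{1+CJ^{-k}+C\lambda(T)\Big(1\wedge\frac{T}{|x|}\Big)\ind_{\{T<e^{-J}\}}\Big\}+Ce^{\theta J}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho(x)=\mathrm{dist}(x,E)$, $h(x)=\rho(x)/|x|\in[0,1]$ and $H=e^{-\beta h}$, and define
$$
V(x)=|x|^{-\theta}(2-H(x)).
$$
The constants $\beta$ and $\theta$ are chosen below. We have $|h(Y)-h(x)|\leq2|\Delta|/|x|\leq2\omega$, so by convexity
\begin{equation}\label{eq:H}
H(x)-H(Y)\leq\beta H(x)(h(Y)-h(x))\leq2\beta H(x)\omega .
\end{equation}
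If $t=\sqrt{|x|/|Y|}\geq1$, then $t^{2\theta}-1\leq2\theta(t-1)\leq2\theta t(1-t^{-2})\leq2\theta\omega$. Hence, in all cases,
\begin{equation}\label{eq:incr}
|x|^\theta(V(Y)-V(x))\leq4\theta\omega+H(x)-H(Y).
\end{equation}
Since $V(Y)\leq V(x)$ when $|Y|\geq2^{1/\theta}|x|$, it follows that
\begin{equation}\label{eq:crude}
(V(Y)-V(x))^+\leq CV(x)\,\omega\,\ind_{\{|\Delta|\leq C|x|\}},\qquad\E(V(Y)-V(x))^+\leq C\lambda(|x|)V(x),
\end{equation}
where the second bound uses Lemma \ref{lem:basic}(b). This proves \eqref{eq:V1} for $|x|>r_0$. Assume from now on that $|x|\leq r_0$, and write $\rho=\rho(x)$ and $\rho'=\rho(Y)$.

\emph{Step 1: three types of move.} By compactness and the definition of $k$, there is an $\eta\in(0,1)$ such that $\rho(z)\leq\eta|z|$ implies $z\in\Gamma_k(\eta)$. Let $\Lambda=4/\eta$ and require $\kappa\geq\Lambda$. An accepted move satisfies $\kappa(\rho'-\rho)\leq|\Delta|+T\xi$, and is of one of three types.
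\begin{enumerate}[label=\arabic*.]
\item $\rho'-\rho>2|\Delta|/\kappa$. Then $|\Delta|<T\xi$. By \eqref{eq:crude} and Lemma \ref{lem:basic}(b), these moves contribute at most $CV(x)\E[\lambda(T\xi)T\xi]/|x|\leq CV(x)\lambda(T)T/|x|$ to $PV(x)-V(x)$.
\item $\rho'-\rho\leq2|\Delta|/\kappa$ and $|\Delta|>\Lambda\rho$. Then $\rho(\Delta)\leq\rho+\rho'\leq\eta|\Delta|$, so $\Delta\in\Gamma_k(\eta)$. For the same reasons these moves contribute at most $CV(x)p(|x|)^k$.
\item $\rho'-\rho\leq2|\Delta|/\kappa$ and $|\Delta|\leq\Lambda\rho$.
\end{enumerate}
Let $G$ be the event that a move of type 3 is accepted. We show that its contribution is non-positive. We may assume $\rho>0$, since $G$ is otherwise null. With $u=h(x)\lambda(\rho)$, Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{eq:C1}
\E[\omega;G]\leq C_1u,
\end{equation}
where $C_1$ depends only on $E$. Write $x=z+v$ with $z\in E$ and $v\in E^\perp$.

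\emph{Step 2: near the ridge.} Suppose $h(x)\leq h_0$, where $h_0\leq1/(2\Lambda)$. On $G$ we have $|\Delta|\leq|x|/2$, and so
$$
h(Y)-h(x)=\frac{\rho'-\rho}{|Y|}+h(x)\frac{|x|-|Y|}{|Y|}\leq\Big(\frac4\kappa+2h_0\Big)\omega-\frac{(\rho-\rho')^+}{2|x|}.
$$
Choose $i$ with $|v_i|\geq\rho/\sqrt d$. Then $x-v_ie_i\in\setX$ and $\rho(x-v_ie_i)\leq(1-1/(2d))\rho$. A candidate within $|v_i|/(4d)$ of this point has $\rho'\leq(1-1/(4d))\rho$ and $|\Delta|\leq2\rho$. If $\kappa\geq8d$ it does not decrease $\varphi$, and so belongs to $G$. By Lemma \ref{lem:basic}(a),
$$
\E\big[(\rho-\rho')^+/(2|x|);G\big]\geq2c_2u
$$
for some $c_2>0$ depending only on $d$. Fix $h_0=(2\Lambda)^{-1}\wedge c_2/(4C_1)$ and require $\kappa\geq8C_1/c_2$. Then \eqref{eq:H} and \eqref{eq:C1} give $\E[H(x)-H(Y);G]\leq-\beta e^{-\beta}c_2u$.

\emph{Step 3: away from the ridge.} At every $x\notin E$, a short move in one of the directions $-v_ie_i$ strictly decreases both $\rho$ and $h$. Indeed, $\rho$ decreases whenever $v_i\neq0$. If $z\neq0$, then $h$ is an increasing function of $\rho/|z|$, and the derivative of $\log(\rho/|z|)$ in the direction $-v_ie_i$ is $-v_i^2/\rho^2+v_iz_i/|z|^2$. These derivatives sum to $-1$, so one of them is negative. If $z=0$, then $h(x)=1$, and the move makes $h<1$ because $e_i\notin E^\perp$.

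By homogeneity and compactness of $\{|x|=1,\,h(x)\geq h_0\}$, there is thus a $\delta_1\in(0,1)$, depending only on $E$, with the following property. Whenever $h(x)\geq h_0$, there are $i$ and $t$ with $\delta_1|x|\leq|t|\leq\rho$ such that
$$
|y-x-te_i|\leq\delta_1|t|\quad\Longrightarrow\quad\rho(y)\leq\rho-\delta_1|x|\ \text{ and }\ h(y)\leq h(x)-\delta_1 .
$$
If $\kappa\geq2/\delta_1$, such candidates do not decrease $\varphi$ and belong to $G$. By Lemma \ref{lem:basic}(a) they have probability at least $c_3\lambda(|x|)\geq c_3u$, where $c_3$ depends only on $E$. Using \eqref{eq:H} and \eqref{eq:C1} on the rest of $G$, we get
$$
\E[H(x)-H(Y);G]\leq H(x)\big\{2\beta C_1-c_3(e^{\beta\delta_1}-1)\big\}u\leq-e^{-\beta}u,
$$
provided that $\beta$ is fixed large enough.

We set $\kappa_0(E)=\max\{\Lambda,8d,8C_1/c_2,2/\delta_1\}$ and choose $\theta\leq1/2$ with $4\theta C_1\leq e^{-\beta}(1\wedge\beta c_2)$. Then \eqref{eq:incr}, \eqref{eq:C1} and Steps 2 and 3 give $\E[V(Y)-V(x);G]\leq0$. This proves \eqref{eq:V1} when $|x|>\delta T$, whatever the value of $\delta$.

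\emph{Step 4: below the temperature.} Let $R=4^{1+1/\theta}$ and $\delta=4^{-M}/R$ for an integer $M$, and suppose $|x|\leq\delta T$. For $j\in0:(M-1)$ let $r=4^jR|x|\leq T/4$. By Lemma \ref{lem:basic}(a), the event $r/2\leq|\Delta|\leq3r/2$ has probability at least $c\lambda(|x|)$. On this event $V(Y)\leq V(x)/2$, and the candidate is accepted with probability at least $e^{-A}$. These $M$ events are disjoint, so \eqref{eq:crude} gives $PV(x)-V(x)\leq(C-cM)\lambda(|x|)V(x)$. This is non-positive for large $M$, which completes the proof of \eqref{eq:V1}.

It remains to prove \eqref{eq:V2}. If $|x|>r_0\wedge\delta e^{-J}$, then $V(x)\leq Ce^{\theta J}$ and we use \eqref{eq:crude}. Otherwise we use \eqref{eq:V1}. In that case $p(|x|)\leq C/J$ by \eqref{eq:p}, and $|x|>\delta T$ implies both $T<e^{-J}$ and $T/|x|<1/\delta$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Assume \ref{A1}--\ref{A2}.
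\begin{enumerate}[label=(\alph*)]
\item Let $n,J\geq1$ and $y\geq0$. If $T_j\notin(0,e^{-J})$ for all $j\leq n$, then
$$
\P\Big(\min_{j\leq n}|X^j|\leq e^{-J-y}\Big)\leq Cn^2\exp(CnJ^{-k}-\theta y).
$$
\item There is a $C_*\geq1$ with the following property. Let $n_0\leq n_1\leq\infty$, let $I$ be a set of indices, and let $J_n\geq1$ and $b_n>0$ be deterministic. Put $\bar\lambda_n=\lambda_n(T_n\wedge e^{-J_n})$, and suppose that
\begin{equation}\label{eq:slope}
\log(b_{n-1}/b_n)\geq C_*\big(J_n^{-k}+\bar\lambda_n\ind_{\{n\in I\}}\big),\qquad n_0<n\leq n_1 .
\end{equation}
Then, given $\F_{n_0}$, the probability that $|X^n|\leq b_n$ for some $n\in[n_0,n_1]$ is at most
\begin{equation}\label{eq:barrier}
2\Big(\frac{b_{n_0}}{|X^{n_0}|}\Big)^\theta+C\sum_{n_0<n\leq n_1}\Big\{(b_ne^{J_n})^\theta+\frac{\bar\lambda_nT_n}{b_n}\ind_{\{n\notin I\}}\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

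\begin{proof}
(a) By \eqref{eq:V2}, $\E V(X^j)\leq e^{CnJ^{-k}}(V(x^0)+Cne^{\theta J})$ for $j\leq n$. Apply Markov's inequality and a union bound.

(b) Let $W_n=b_n^\theta V(X^n)$. If $|X^{n-1}|>b_{n-1}$, then $W_{n-1}\leq2$ and $T_n/|X^{n-1}|\leq T_n/b_n$. For $C_*$ large, \eqref{eq:V2} and \eqref{eq:slope} then show that $\E[W_n|\F_{n-1}]-W_{n-1}$ is at most $C$ times the $n$-th summand in \eqref{eq:barrier}. Stop at the first time that $|X^n|\leq b_n$, at which $W_n\geq1$, and apply Markov's inequality.
\end{proof}

We shall also use the fact that, for every schedule,
\begin{equation}\label{eq:stay}
\P(|X^n|\geq|x^0|/2)>0,\qquad n\geq1 .
\end{equation}
This holds because the first $n$ proposed steps can all be arbitrarily short.

\subsection{Proof of Theorem \ref{thm:opt}(i)}\label{sub:opt1}

Let $u_n=\sqrt{n/\log(n+2)}$, and consider the monotone schedule
$$
T'_n=e^{-\gamma u_n},\qquad\sigma_n'=(T_n')^2 .
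$$
For this schedule $L_n\sim2\gamma u_n$ and $\lambda_n(T_n')\sim2^{-d}/(\gamma u_n)$, while the left-hand side of \eqref{eq:slowcool} is equivalent to $\gamma/(2u_n)$. Lemma \ref{lem:track} therefore applies if $\gamma^2<2^{1-d}c_1$. We fix such a $\gamma$.

The schedule of the theorem consists of successive cycles $j=10,11,\dots$. Cycle $j$ makes $2^j$ iterations with the parameters $(\sigma'_{j^3},T'_{j^3})$, and then one iteration with each of the parameters $(\sigma_n',T_n')$, $j^3<n\leq2^j$. It ends before time $2^{j+2}$. The second condition in \eqref{eq:GB} holds because $\sum_jj2^jT'_{j^3}<\infty$. The first holds because $\inf K_\sigma\geq(4L)^{-d}$ and $L=\bigO(j^{3/2})$ during the first part of cycle $j$.

We now show that the chain is close to equilibrium at the end of that first part. Let $(\sigma,T)=(\sigma'_{j^3},T'_{j^3})$ with $j$ large, so that $e^{-L}\leq\sigma\leq T$. By Lemma \ref{lem:contract}, after $l=\lceil L^{d+1}/c_0\rceil$ iterations from any point, the expectation of $f$ is at most $CL^dT$. With probability at least $1/2$ the chain is then within $CL^dT$ of the origin. From such a point, the transition density on the ball $\{|y|\leq T\}$ is at least $c(L^{d+1}T)^{-d}$.

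Hence, for every $x$, the measure $P^{l+1}(x,\cdot)$ dominates $cL^{-d(d+1)}$ times the uniform law on this ball. By Doeblin's theorem, after $2^j$ iterations from any point the total variation distance to $\Pi$ is at most
$$
\big(1-cL^{-d(d+1)}\big)^{\lfloor2^j/(l+1)\rfloor}\leq j^{-2}
$$
for large $j$.

By Lemma \ref{lem:track}, the error at the end of cycle $j$ therefore exceeds $12\,T'_{2^j}\log2^j$ with probability at most $Cj^{-2}$. By the Borel--Cantelli lemma, almost surely $\eps_n^*\leq12\,T'_{2^j}\log2^j$ for all large $j$ and all $n\geq2^{j+2}$. This proves the claim.

If a single cycle is used, with $j$ large and the second part continued for ever, the schedule is monotone. The same argument then gives $\eps_n\leq\exp(-c\sqrt{n/\log n})$ for all large $n$, with probability at least $1-Cj^{-2}$. \qed

\subsection{Proof of Theorem \ref{thm:opt}(ii)}

Let $M\geq1$ be a constant to be chosen. For large $N$ put
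$$
J=M\sqrt{N/\log N},\qquad D=N^{1/4},\qquad\ell=\lfloor N^{1/6}\rfloor .
$$
We prove that $\P(|X^N|\leq e^{-4J})$ is summable in $N$, which suffices by the Borel--Cantelli lemma. The idea is to find about $\ell$ disjoint time windows, in each of which the chain has a fair chance of being stranded until time $N$.

Lemma \ref{lem:barrier}(b) is always applied with $J_n=J$, and with $b_n$ defined from its initial value by
$$
\log(b_{n-1}/b_n)=C_*\big(J^{-2}+\bar\lambda_n\ind_{\{n\in I\}}\big).
$$
This is allowed because $k\geq2$. By \eqref{eq:p} we have $\bar\lambda_n\leq C/J$, and also $NJ^{-2}=M^{-2}\log N$. The constants below do not depend on $M$.

\emph{Step 1: levels.} For integers $j\geq0$ let
$$
B_j=\sum_{n\leq N:\,T_n\leq e^{-j}}\bar\lambda_nT_ne^j .
$$
Summing a geometric series gives $\sum_jB_j\leq2\sum_{n\leq N}\bar\lambda_n\leq CN/J$. Hence, for a suitable constant $C$, all but at most $J/4$ integers $j$ satisfy
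$$
B_j\leq B:=1+CM^{-2}\log N .
$$
Since $\ell D=o(J)$, we can choose such integers $j_1<\dots<j_{\ell+1}$ in $[2J,3J]$ with gaps of at least $D$. Put $j_0=3J/2$.

\emph{Step 2: windows.} For $i\in1:(\ell+1)$ let $I_i=\{n\leq N:T_n>e^{-j_i}\}$. Define the \emph{$i$-weight} of a time interval as the sum of $\bar\lambda_n$ over its elements in $I_i$. Let $n_i$ be the smallest $n\in0:N$ for which $(n,N]$ has $i$-weight at most $\ell+1-i$. Since $I_i\subseteq I_{i+1}$, the interval $(n_{i+1},N]$ has $i$-weight at most $\ell-i$. In particular $n_i\leq n_{i+1}$. Let
$$
G_i=\{|X^{n_{i+1}}|>e^{-j_i}\}\in\F_{n_{i+1}},\qquad i\in0:\ell .
$$

\emph{Step 3: on $G_i$ the chain is stranded.} Apply Lemma \ref{lem:barrier}(b) on $[n_{i+1},N]$, with $I=I_{i+1}$ and initial value $e^{-j_i-D/4}$. The total decrease of $\log b_n$ is at most $C_*(\log N+\ell)\leq D/4$. Thus $b_n\geq e^{-j_i-D/2}\geq e^{-4J}$, and $T_n/b_n\leq e^{-D/2}$ for $n\notin I$. On $G_i$ we obtain
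\begin{equation}\label{eq:stranded}
\P\big(|X^N|\leq e^{-4J}\,\big|\,\F_{n_{i+1}}\big)\leq2e^{-\theta D/4}+CN\big(e^{-\theta J/2}+e^{-D/2}\big)\leq e^{-cD}.
\end{equation}

\emph{Step 4: some $G_i$ occurs.} If $n_1=0$, then $G_0$ is certain for large $N$. Suppose that $n_1>0$. By minimality, $(n_i,N]$ has $i$-weight at least $\ell+1-i-C/J$. So the window $(n_i,n_{i+1}]$ has $i$-weight at least $1/2$ for each $i\in1:\ell$. At most $\log N$ windows are longer than $J^2$. Consider any other window, and choose $n'\geq n_i$ such that $(n',n_{i+1}]$ has $i$-weight between $1/4$ and $1/2$.

Let $r=C_2Be^{-j_i}$, where $C_2\geq1$ is a constant fixed below. For $n\in I_i$, apply Lemma \ref{lem:basic}(c) with $t=T_n\wedge e^{-J}>e^{-j_i}$ and with $C_2B$ in place of $B$. It shows that, if $|X^{n-1}|<r$, then $|X^n|\geq r$ with conditional probability at least $c\bar\lambda_ne^{-CC_2B}$. Hence, given $\F_{n_i}$, there is with probability at least $ce^{-CC_2B}$ an $n\in n':n_{i+1}$ such that $|X^n|\geq r$.

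From the first such time until $n_{i+1}$, apply Lemma \ref{lem:barrier}(b) with $I=I_i$ and initial value $8^{-1/\theta}r$. The total decrease of $\log b_n$ is at most $2C_*$, so $cr\leq b_n\leq r$. The bound \eqref{eq:barrier} is then at most
$$
\frac14+CN(C_2Be^{-J})^\theta+\frac{CB_{j_i}}{C_2B}.
$$
Fix $C_2$, independently of $M$, so large that $b_n\geq e^{-j_i}$ and that this bound is at most $1/2$ for large $N$. Then fix $M$ large enough. For large $N$ we obtain
$$
\P(G_i|\F_{n_i})\geq ce^{-CC_2B}\geq N^{-1/12}.
$$
The probability that no $G_i$ occurs is therefore at most $(1-N^{-1/12})^{\ell-\log N}$. Together with \eqref{eq:stranded}, this gives
$$
\P(|X^N|\leq e^{-4J})\leq\exp(-N^{1/12}/2)+(\ell+1)e^{-cD}
$$
for large $N$, and the right-hand side is summable. \qed

\subsection{Proof of Theorem \ref{thm:zero}}

For (i), the sum $S_n$ of Lemma \ref{lem:contract} is of order $n^{1/(d+1)}$, so that lemma applies with a small $c$.

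Let $\alpha=1/(k+1)$. For (ii), apply Lemma \ref{lem:barrier}(a) with $J=n^\alpha$ and $y=C'n^\alpha$. Since $nJ^{-k}=n^\alpha$, the bound is summable for a large constant $C'$, and the Borel--Cantelli lemma gives the result.

For (iii), let $J_n=C_*n^\alpha/\alpha$. Suppose first that $T_n\geq e^{-3J_n}$ for infinitely many $n$. By monotonicity, Lemma \ref{lem:barrier}(a) applies at each such $n$ with $J=3J_n$. As in (ii), almost surely $\eps_n^*\geq\exp(-Cn^\alpha)$ for all but finitely many of these $n$.

Otherwise $T_n<e^{-3J_n}$ for all large $n$. Apply Lemma \ref{lem:barrier}(b) with $b_n=e^{-2J_n}$, $I=\varnothing$ and $n_1=\infty$. Condition \eqref{eq:slope} holds because $J_n-J_{n-1}\geq C_*n^{\alpha-1}\geq C_*J_n^{-k}$. The series in \eqref{eq:barrier} converges, so for large $n_0$ the bound is at most $1/2$ on $\{|X^{n_0}|\geq|x^0|/2\}$. By \eqref{eq:stay}, with positive probability $|X^n|>e^{-2J_n}$ for all $n\geq n_0$. \qed

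\subsection{Proof of Theorem \ref{thm:ingber}}

Here $S_n=s^{-d}\log n+\bigO(1)$, so Lemma \ref{lem:contract} gives $\eps_n=\bigO(n^{-c_0/s^d})$ almost surely. This is the upper bound in $\mathsf{Slow}$, for any $c<c_0$. It also shows that $|X^n|>r_0$ only finitely often.

Let $W_n=V(X^n)\prod_{j\leq n}(1+C_3L_j^{-d})^{-1}$, where $C_3$ is a large constant independent of $s$ and $\tau$. If $W_n$ is bounded, then $|X^n|^{-\theta}=\bigO(n^{C_3/s^d})$, and $\mathsf{Slow}$ holds for any $C>C_3/\theta$. By \eqref{eq:V1} and \eqref{eq:p},
$$
\E[W_n|\F_{n-1}]\leq\Big(1+\frac{CT_n}{|X^{n-1}|}\Big)W_{n-1}+C\ind_{\{|X^{n-1}|>r_0\}} .
$$
By the Robbins--Siegmund theorem, $\mathsf{Slow}$ therefore holds almost surely on
$$
\Omega_0=\Big\{\sum_nT_n/|X^{n-1}|<\infty\Big\}.
$$

If $\tau\geq s$, then $\lambda_n(T_n)\leq\lambda_n(\sigma_n)\leq L_n^{-d}$. The temperature term in \eqref{eq:V1} is then at most $C\delta^{-1}L_n^{-d}$ and can be absorbed into $C_3$. Thus $W_n$ converges almost surely and $\P(\mathsf{Slow})=1$.

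Assume now that $\tau<s$, so that $\lambda_n(T_n)$ is of order $n^{-1/d}$. In the rest of the proof, constants may depend on $s$ and $\tau$. Let $\alpha=1/(d+1)$, and apply Lemma \ref{lem:barrier}(b) with $I=\varnothing$, $n_1=\infty$, $J_n=n^\alpha$ and
$$
b_n=Bn_0^{1-2/d}\,T_{n_0}\exp\{-C_*(n^\alpha-n_0^\alpha)/\alpha\},\qquad n\geq n_0 .
$$
For fixed $B$, the sum $\sum_{n>n_0}(b_ne^{J_n})^\theta$ tends to zero as $n_0\to\infty$. For large $n_0$ we also have
$$
\sum_{n>n_0}\frac{\bar\lambda_nT_n}{b_n}\leq\frac{C}{Bn_0^{1-2/d}}\sum_{n>n_0}n^{-1/d}\exp\Big\{-\frac\tau2\big(n^{1/d}-n_0^{1/d}\big)\Big\}\leq\frac CB .
$$
If $|X^n|>b_n$ for all $n\geq n_0$, then $\Omega_0$ occurs. Taking $B$ large, we obtain a $B_0\geq1$ such that, for all large $n$,
$$
\P(\Omega_0|\F_n)\geq1/2\quad\text{on}\quad\{|X^n|\geq B_0n^{1-2/d}T_n\}.
$$
By \eqref{eq:stay}, $\P(\Omega_0)>0$. By L\'evy's zero--one law, almost surely on $\Omega_0^c$,
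\begin{equation}\label{eq:close}
|X^n|<B_0n^{1-2/d}T_n\quad\text{for all large }n .
\end{equation}

Let $d=2$. When \eqref{eq:close} holds, $|X^{n-1}|<2B_0T_n$ for all large $n$. Lemma \ref{lem:basic}(c) then gives $\P(|X^n|\geq2B_0T_n|\F_{n-1})\geq cn^{-1/2}$. By the conditional Borel--Cantelli lemma, these events occur infinitely often, which contradicts \eqref{eq:close}. Hence $\P(\Omega_0)=1$, and (i) is proved.

Let $d\geq3$. Lemma \ref{lem:barrier}(a), with $J=\tau n^{1/d}$ and $y$ a large multiple of $\log n$, shows that almost surely $\log(1/\eps_n)\leq\tau n^{1/d}+\bigO(\log n)$. Together with \eqref{eq:close}, this shows that $\mathsf{Fast}$ holds almost surely on $\Omega_0^c$. The events $\mathsf{Slow}$ and $\mathsf{Fast}$ are disjoint, so their probabilities sum to one, and $\P(\mathsf{Slow})\geq\P(\Omega_0)>0$.

Finally, the left-hand side of \eqref{eq:slowcool} is $\bigO(n^{1/d-1}\log n)$, which is $o(n^{-1/d})$ because $d\geq3$. So Lemma \ref{lem:track} applies. The law of $X^{n_0}$ dominates a positive multiple of $\Pi_{n_0}$, since each transition has a component whose density is bounded from below. Hence, with positive probability, $\eps_n\leq12T_n\log n$ for all large $n$. This excludes $\mathsf{Slow}$, and therefore $\P(\mathsf{Fast})>0$. \qed

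\subsection{Proof of Proposition \ref{prop:smooth}}

Here $c|x|^2\leq f(x)\leq C|x|^2$ and $|\nabla f(x)|\leq C|x|$. By convexity $f(x)\leq\sum_ix_i\partial_if(x)$. So there is an $i$ with $x_i\partial_if(x)\geq c|x|^2$, and thus $|x_i|\geq c|x|$. For small constants $t$ and $\eta$, Taylor's formula gives $f(y)\leq(1-c)f(x)$ whenever $y$ is within $\eta t|x_i|$ of the point $x-tx_ie_i\in\setX$.

By Lemma \ref{lem:basic}(a), such a candidate is drawn with probability at least $c\lambda(|x|)$. This is at least $c/L$ if $|x|\geq\sqrt\sigma$, and otherwise $f(x)\leq C\sigma$. Thus $Pf\leq(1-c/L)f+C\sigma$ at zero temperature. The upper bound follows as in Lemma \ref{lem:contract}, since $\sum_{j\leq n}1/L_j\sim2\sqrt n$.

For the lower bound, let $V(x)=|x|^{-1/2}$. Then $(V(Y)-V(x))^+\leq V(x)\,\omega\,\ind_{\{|\Delta|\leq2|x|\}}$. Lemma \ref{lem:basic}(b) and \eqref{eq:p} give, for all $(\sigma,T)$ and $J\geq1$,
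$$
PV(x)\leq(1+C\lambda(|x|))V(x)\leq(1+C/J)V(x)+Ce^{J/2}.
$$
Taking $J=\sqrt n$ gives $\E V(X^n)\leq e^{C\sqrt n}$. We conclude by Markov's inequality and the Borel--Cantelli lemma. \qed

\end{document}
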